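\documentclass[11pt]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\blambda}{\bm{\lambda}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ant}{ant}
\DeclareMathOperator{\suc}{suc}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal Rescaling of PAC-Bayes Bounds:\\ Can Averaging Replace Convexity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The KL term of a PAC-Bayes bound for a ReLU network can be reduced by rescaling hidden neurons. For a centered Gaussian prior, Rouchouse, Gonon, Gribonval and Guedj showed that the best rescaling is unique and that coordinate descent converges to it. Their argument rests on strict convexity in logarithmic coordinates, the rank of an incidence matrix, and Tseng's convergence theorem. We give a short, self-contained proof that needs none of the three. The inequality $1-1/s\le s-1$ shows that the error at an updated neuron is at most a fixed average of the errors at its neighbors. Convergence and uniqueness then follow together, with a geometric rate that does not depend on the initialization or on the order of the updates.
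\end{abstract}

\section{Introduction}

PAC-Bayes theory bounds the generalization gap of a randomized predictor through the divergence $\KL(Q\|P)$ between a posterior and a prior on its weights \citep{McAllester99,Dziugaite17}. For ReLU networks this quantity changes under neuron-wise rescalings $\diamond^\lambda$, although the predictor does not. \citet{Rouchouse25} therefore minimize $J(\lambda)=\KL(Q\|\diamond^\lambda_\sharp P)$. Their main theorem, on optimized deterministic rescaling, says that rescaling only one of the two distributions loses nothing and that, for a centered Gaussian prior, block coordinate descent (BCD) converges to the unique minimizer of $J$. This paper gives a simpler proof of that theorem.

\textbf{A motivating example.}
Take a path $0\to1\to2\to3$ with two hidden neurons, no biases, an isotropic prior, and the same posterior second moment on each edge. The factors $\lambda_0=\lambda_3=1$ are frozen, and minimizing $J$ in one hidden coordinate gives $\lambda_v\leftarrow\sqrt{\lambda_{v-1}\lambda_{v+1}}$. Thus BCD alternates $\lambda_1\leftarrow\sqrt{\lambda_2}$ and $\lambda_2\leftarrow\sqrt{\lambda_1}$, and tends to $(1,1)$ from every start. Since BCD does not move a minimizer, no other point can be one. All that matters here is that each update is a mean and that the ends are frozen.

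\textbf{Two routes to the minimizer.}
The published analysis studies the shape of $J$. We follow the example and study the update.

\emph{Route A: convexity.}
In \citep{Rouchouse25}, $J$ is rewritten in the variable $\log\lambda$. Linear independence of the columns of an incidence matrix makes it strictly convex and coercive, and convergence is then imported from \citet[Theorem~4.1]{Tseng01}. The same theorem served earlier for norm-minimizing rescalings \citep{Stock19}; see also \citep{Saul23} on that problem. Recently, \citet{Leroy26} treated a family of objectives that contains $J$, after inverting $\lambda$ and adding a constant. They prove strict convexity through the Hessian and the rank of a weighted incidence matrix, then coercivity, and they treat convergence separately.

\emph{Route B: averaging.}
We divide the iterates by a minimizer and dominate both the ratios and their inverses by a linear averaging process. The closest precedent is due to \citet{He26}, who obtains such a pair of bounds for the Sinkhorn iteration from the arithmetic--harmonic mean inequality and feeds them into a spectral estimate. A Sinkhorn step normalizes one sum. The update considered here balances an incoming sum against an outgoing one and solves a quadratic equation; our observation is that it obeys the same kind of bounds. To conclude we use a weighted maximum norm, a classical device for relaxation methods and absorbing Markov chains \citep{Bertsekas89,Tseng90}. These works are credited for ideas, and none of their results is invoked.

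Route B leads to three questions.

\textbf{Q1 --- Existence (Section~\ref{sec:existence}).}
\emph{Is there a minimizer to compare with?} Yes: a bound on the objective bounds the ratio of the factors across each edge, hence the factors themselves.

\textbf{Q2 --- Comparison (Section~\ref{sec:comparison}).}
\emph{What does one update do to the error?} It leaves an error no larger than an average of the neighboring errors, with weights that never change during the run.

\textbf{Q3 --- Convergence (Section~\ref{sec:convergence}).}
\emph{Is that enough?} Yes: the error is zero at inputs and outputs, so it shrinks geometrically everywhere. Uniqueness is a by-product.

\textbf{Outline.}
After the notation of Section~\ref{sec:background}, Sections~\ref{sec:existence} and~\ref{sec:comparison} each prove one lemma. Section~\ref{sec:convergence} states the theorem, which Appendix~\ref{app:proof} deduces from them. Section~\ref{sec:conclusion} concludes.

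\section{Background}\label{sec:background}

We work in the setting of \citep{Rouchouse25}.

\subsection{Divergences}

Write $T_\sharp Q$ for the image of a distribution $Q$ under a measurable map $T$. A divergence $D$ satisfies the \emph{data processing inequality} if $D(T_\sharp Q\|T_\sharp P)\le D(Q\|P)$ for all $P,Q,T$. This is a standard property \citep[Theorem~7.4]{Polyanskiy25} of $\KL(Q\|P)=\E_Q\log\frac{dQ}{dP}\in[0,\infty]$, which is set to $\infty$ unless $Q\ll P$.

\subsection{Networks and their rescalings}

A ReLU DAG is a finite directed acyclic graph $G=(V,E)$. A neuron $v$ has antecedents $\ant(v)$ and successors $\suc(v)$. Together they are its neighbors, written $u\sim v$. Inputs have no antecedent, outputs have no successor, and the remaining neurons form the hidden set $H$. We take $H\ne\emptyset$, since otherwise there is nothing to rescale. Biases, if present, are counted as edges leaving one extra input, so the weight space is $\W=\R^E$.

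Let $d(v)$ be the length of a shortest directed path from $V\setminus H$ to $v$. It is finite, because following antecedents eventually reaches an input. It vanishes exactly outside $H$, and each $v\in H$ has an antecedent $u$ with $d(u)=d(v)-1$.

\textbf{Deterministic rescaling.}
A vector $\lambda\in\R_{>0}^H$, always extended by $1$ outside $H$, acts on $\W$ by
\[
\bigl(\diamond^\lambda(w)\bigr)_{u\to v}=\frac{\lambda_v}{\lambda_u}\,w_{u\to v}.
\]
A measurable map $\psi$ on $\W$ is \emph{invariant} if $\psi\circ\diamond^\lambda=\psi$ for every $\lambda$. This includes the rescaling-invariant lifts of \citep{Rouchouse25}.

\textbf{Stochastic rescaling.}
If $w$ has law $Q$ and $\blambda$ is a random element of $\R_{>0}^H$, which may depend on $w$, then $\diamond^{\blambda}_\sharp Q$ denotes the law of $\diamond^{\blambda}(w)$.

\section{Existence: the KL term, edge by edge}\label{sec:existence}

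Let $P=\mathcal N(0,\diag(\tau_e^2))$ with all $\tau_e>0$; the isotropic case is $\tau_e=\sigma'$. Let $Q$ have a Lebesgue density and finite second moments, so that $m_e:=\E_Q w_e^2\in(0,\infty)$. We first rederive the objective and the update of \citep{Rouchouse25}.

\textbf{The objective.}
With $a_e:=m_e/\tau_e^2$, set
\[
t_{u\to v}(\lambda):=a_{u\to v}\,\frac{\lambda_u^2}{\lambda_v^2},
\qquad
F(\lambda):=\frac12\sum_{e\in E}\bigl(t_e-1-\log t_e\bigr).
\]
Then $\diamond^\lambda_\sharp P=\mathcal N(0,\diag(m_e/t_e))$. The log-density of $R:=\mathcal N(0,\diag(m_e))$ with respect to this Gaussian is $\frac12\sum_e\bigl((t_e-1)w_e^2/m_e-\log t_e\bigr)$, which is $Q$-integrable with mean $F(\lambda)$. Hence
\begin{equation}\label{eq:J}
\KL(Q\|\diamond^\lambda_\sharp P)=\KL(Q\|R)+F(\lambda),
\end{equation}
and the first term on the right does not depend on $\lambda$.

\textbf{The update.}
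For $v\in H$, differentiation gives
\begin{equation}\label{eq:balance}
\lambda_v\frac{\partial F}{\partial\lambda_v}
=\sum_{u\in\suc(v)}(t_{v\to u}-1)-\sum_{u\in\ant(v)}(t_{u\to v}-1)
=A_v\lambda_v^2+B_v-\frac{C_v}{\lambda_v^2},
\end{equation}
where $A_v=\sum_{u\in\suc(v)}a_{v\to u}/\lambda_u^2>0$, $C_v=\sum_{u\in\ant(v)}a_{u\to v}\lambda_u^2>0$ and $B_v=|\ant(v)|-|\suc(v)|$. As a function of $\lambda_v$, the right side increases strictly from $-\infty$ to $+\infty$. Its only zero is therefore the unique minimizer of $F$ in that coordinate, and \emph{updating} $v$ means moving there:
\begin{equation}\label{eq:update}
\lambda_v\leftarrow\sqrt{\frac{-B_v+\sqrt{B_v^2+4A_vC_v}}{2A_v}}.
\end{equation}
(The coefficients in \citep{Rouchouse25} carry a common factor $\sigma'^2$, which cancels.)

\begin{lemma}[Existence]\label{lem:existence}
$F$ attains its minimum on $\R_{>0}^H$.
\end{lemma}

\begin{proof}
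The function $t-1-\log t$ is nonnegative and tends to $\infty$ as $t\to0$ or $t\to\infty$. So there is $K\ge1$ such that $F(\lambda)\le F(\mathbf 1)$ forces $K^{-1}\le\lambda_v/\lambda_u\le K$ on every edge, and thus $K^{-d(v)}\le\lambda_v\le K^{d(v)}$ for every $v$. The continuous function $F$ has a minimum on this compact box, and that minimum is global.
\end{proof}

\section{Comparison: an update averages the errors}\label{sec:comparison}

Fix any minimizer $\lambda^\star$ of $F$. For $v\in H$ and $u\sim v$, let $p_{vu}>0$ be proportional to $t_e(\lambda^\star)$, where $e$ is the edge joining $u$ and $v$, and normalized by $\sum_{u\sim v}p_{vu}=1$. Measure the error of an arbitrary $\lambda$ at a neuron $u\in V$ by
\[
\eps_u:=\max(\rho_u,1/\rho_u)-1,\qquad\text{where }\rho_u:=(\lambda_u/\lambda_u^\star)^2.
\]
Note that $\eps_u=0$ outside $H$ and that $|\lambda_u/\lambda^\star_u-1|\le\eps_u$.

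\begin{lemma}[Averaging]\label{lem:average}
Right after $v\in H$ is updated, $\eps_v\le\sum_{u\sim v}p_{vu}\,\eps_u$.
\end{lemma}

\begin{proof}
Expression~\eqref{eq:balance} vanishes both at $\lambda^\star$ and at the updated $\lambda$. Subtract the two equations, using $t_{x\to y}(\lambda)=t_{x\to y}(\lambda^\star)\rho_x/\rho_y$, and normalize:
\[
\sum_{u\in\ant(v)}p_{vu}\Bigl(\frac{\rho_u}{\rho_v}-1\Bigr)
+\sum_{u\in\suc(v)}p_{vu}\Bigl(1-\frac{\rho_v}{\rho_u}\Bigr)=0.
\]
Now $1-1/s\le s-1$ for $s>0$. Applying this with $s=\rho_u/\rho_v$, once in the first sum and once in the second, gives
\[
\sum_{u\sim v}p_{vu}\Bigl(1-\frac{\rho_v}{\rho_u}\Bigr)\;\le\;0\;\le\;\sum_{u\sim v}p_{vu}\Bigl(\frac{\rho_u}{\rho_v}-1\Bigr).
\]
That is, $1/\rho_v\le\sum_{u\sim v}p_{vu}/\rho_u$ and $\rho_v\le\sum_{u\sim v}p_{vu}\rho_u$. Both right sides are at most $1+\sum_{u\sim v}p_{vu}\eps_u$.
\end{proof}

\section{Convergence: the rescaling theorem, and a rate}\label{sec:convergence}

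\subsection{The general statement}

A \emph{sweep} is a finite succession of updates that includes every hidden neuron. Cyclic BCD, in any order, is a sequence of sweeps. So is the odd--even schedule of \citep{Rouchouse25}, because updates of non-adjacent neurons do not interact.

\begin{theorem}[Rescaling theorem of \citep{Rouchouse25}, with a rate]\label{thm:main}
Let $G$ be a ReLU DAG, let $P,Q$ be distributions on $\W$, and let $D$ satisfy the data processing inequality. Put $J(\lambda):=D(Q\|\diamond^\lambda_\sharp P)$ and $\bar J(\lambda):=D(\diamond^\lambda_\sharp Q\|P)$.
\begin{enumerate}
\item (Reduction) With all infima taken over $\R_{>0}^H$,
\[
\inf_{\lambda,\lambda'}D(\diamond^\lambda_\sharp Q\|\diamond^{\lambda'}_\sharp P)=\inf_\lambda J(\lambda)=\inf_\lambda\bar J(\lambda).
\]
\item Suppose that $D=\KL$, that $P$ is a centered Gaussian with positive diagonal covariance, and that $Q$ has a Lebesgue density and finite second moments.
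\begin{enumerate}
\item (Existence and uniqueness) $F$ has exactly one minimizer $\lambda^\star$. If $\KL(Q\|P)<\infty$, it is the unique global minimizer of $J$. Otherwise $J\equiv\infty$.
\item (Convergence) From every initialization, and along every infinite sequence of sweeps, the iterates of~\eqref{eq:update} converge to $\lambda^\star$. More precisely, once $k$ sweeps are complete,
\[
\max_{v\in H}|\lambda_v/\lambda_v^\star-1|\le M\gamma^k,
\]
where $\gamma\in[0,1)$ depends only on $(G,P,Q)$, and $M$ depends on these and the initialization.
\item (Chain) For every invariant $\psi$,
\[
\KL(\psi_\sharp Q\|\psi_\sharp P)
\le\inf_{\blambda,\blambda'}\KL(\diamond^{\blambda}_\sharp Q\|\diamond^{\blambda'}_\sharp P)
\le\inf_\lambda J(\lambda)=J(\lambda^\star)\le\KL(Q\|P).
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

Appendix~\ref{app:proof} contains the proof. The rate in 2(b) is an addition to \citep{Rouchouse25} that requires no extra step.

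\textbf{Scope.}
The statement in \citep{Rouchouse25} asserts uniqueness for $J$ and tacitly takes the divergence to be finite. This is necessary, and the other hypotheses do not imply it. For instance, let the weights be independent under $Q$, each with density $q(x)=1/(x\log^2x)$ on $(0,\mathrm e^{-1})$. The substitution $y=-\log x$ gives $\int q\log q=\int_1^\infty(y-2\log y)y^{-2}\,dy=\infty$. Gaussian log-densities are bounded on the support of $Q$, so $J\equiv\infty$. Part 2(a) separates out this case, where the PAC-Bayes bound is vacuous at every $\lambda$.

\textbf{Takeaway.}
Both routes use the reduction, the formulas of Section~\ref{sec:existence}, and compactness for existence. From there, Route A needs strict convexity and the rank argument to get uniqueness, and then a theorem on coordinate descent. One can replace that theorem by the textbook analysis of cluster points \citep[Section~2.7]{Bertsekas99}, but this only shows that they are stationary, and convexity is still called on to identify them. In Route B, Lemma~\ref{lem:average} and one induction do all of this work.

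\subsection{The rate in a simple case}

The induction in Appendix~\ref{app:convergence} works with any $h:V\to[0,1]$ that is positive exactly on $H$ and satisfies $\sum_{u\sim v}p_{vu}h_u\le\gamma h_v$ on $H$. Consider the square networks of \citep{Rouchouse25}: fully connected layers $0,\dots,L$ of equal width, with $L\ge2$, no biases, and centered isotropic Gaussians $P,Q$. All $a_e$ are equal, so no update moves $\mathbf 1$. Hence $\lambda^\star=\mathbf 1$ and the weights $p_{vu}$ are uniform. Taking $h=\sin(\pi\ell/L)$ on layer $\ell$ gives $\gamma=\cos(\pi/L)$, whatever the width.

\section{Conclusion}\label{sec:conclusion}

Relative to a minimizer, a BCD update places a squared rescaling factor between a harmonic and an arithmetic mean of its neighbors. This one fact gives uniqueness of the best rescaling and geometric convergence to it. The averaging weights involve $\lambda^\star$, so in general the rate is not known before the run. Useful bounds on it in terms of the architecture and the moments of $Q$ would be a natural next step.

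\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Reduction and chain (parts 1 and 2(c))}

These two arguments are those of \citep{Rouchouse25}, included for completeness.

We have $\diamond^\lambda\circ\diamond^\mu=\diamond^{\lambda\mu}$, with entrywise products. Data processing for $\diamond^\mu$ and for its inverse $\diamond^{1/\mu}$ shows that $D$ is unchanged when both arguments are rescaled by $\mu$. Therefore $D(\diamond^\lambda_\sharp Q\|\diamond^{\lambda'}_\sharp P)=J(\lambda'/\lambda)=\bar J(\lambda/\lambda')$, and part 1 follows.

For invariant $\psi$, the identity $\psi(\diamond^{\blambda}(w))=\psi(w)$ holds for each draw of $(\blambda,w)$. So $\psi$ maps $\diamond^{\blambda}_\sharp Q$ to $\psi_\sharp Q$ and $\diamond^{\blambda'}_\sharp P$ to $\psi_\sharp P$, and data processing gives the first inequality of 2(c). The second comes from the constant choice $(\blambda,\blambda')=(\mathbf 1,\lambda)$, the equality from~\eqref{eq:J}, and the last inequality from $\lambda=\mathbf 1$.

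\subsection{Convergence (part 2(b))}\label{app:convergence}

Take a minimizer $\lambda^\star$ from Lemma~\ref{lem:existence}, and define $p_{vu}$ and $\eps$ as in Section~\ref{sec:comparison}. Choose $0<\theta<\min p_{vu}$ and set $h_v:=1-\theta^{d(v)}$, which lies in $(0,1)$ on $H$ and vanishes elsewhere. Each $v\in H$ has a neighbor $u'$ with $d(u')=d(v)-1$, so
\[
\sum_{u\sim v}p_{vu}h_u\le1-p_{vu'}\,\theta^{d(v)-1}<h_v.
\]
As $H$ is finite, there is $\gamma\in[0,1)$ with $\sum_{u\sim v}p_{vu}h_u\le\gamma h_v$ for all $v\in H$.

Initially $\eps\le Mh$ on $V$, with $M:=\max_{v\in H}\eps_v/h_v$. Under this bound, updating $v$ changes only $\eps_v$, and Lemma~\ref{lem:average} gives
\[
\eps_v\le M\sum_{u\sim v}p_{vu}h_u\le\gamma Mh_v.
\]
So the bound $\eps\le Mh$ persists, and after a sweep it has improved to $\eps\le\gamma Mh$. By induction, $\eps\le\gamma^kMh\le\gamma^kM$ from the end of the $k$th sweep onward.

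\subsection{Uniqueness (part 2(a))}

Start BCD at any minimizer of $F$. No update moves it, and the iterates converge to $\lambda^\star$ by Appendix~\ref{app:convergence}, so it equals $\lambda^\star$. Finally, by~\eqref{eq:J}, $J$ is either $F$ plus a finite constant or identically infinite, according to whether $J(\mathbf 1)=\KL(Q\|P)$ is finite or not. \qed

\end{document}
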